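\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,lmodern,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{Pr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\un}{\mathbf{u}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The smoothest multinomial histogram\\ and the sample size of the comb test}
\author{Claude}
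\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which law $\p$ on $n$ ordered bins gives the smoothest histogram $X\sim\Mult(N;\p)$, when smoothness is measured by the expectation of $d=\sum_{i=1}^{n-1}|X_{i+1}-X_i|$? We prove that, uniformly in $n\ge2$ and $N\ge1$,
\[
\min_{\p}\E_{\p}d=\min\Bigl\{2(n-1)\sqrt{\tfrac{N}{\pi n}},\ \bigl(\tfrac{9\sqrt3}{\pi}\bigr)^{1/3}N^{2/3}\Bigr\}+O\bigl(\min\{n,N^{1/3}\}\bigr).
\]
As $n,N\to\infty$, the minimizer jumps at $N/n^3=64/(243\pi)$. Above this value it is asymptotically uniform. Below it, the mass collects at one end of the range, in the shape of half of the squared Gaussian isoperimetric function. The same value is the sharp threshold for the comb test, which rejects uniformity for large $d$. For a fixed level and fixed $0<\eps<0.789$, its least power over $\ell_1$ departures of size at least $\eps$ tends to $0$ below the threshold and to $1$ above it. We find the limiting power throughout the critical window, of width $n^{5/2}$, in closed form. On $\Z^k$, with $k$ fixed, the least expected total variation is asymptotic to an explicit multiple of $N^{(k+1)/(k+2)}$.
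\end{abstract}

\tableofcontents

\section{Introduction}

The discrete total variation $d=\sum_{i=1}^{n-1}|X_{i+1}-X_i|$ of a histogram $X\sim\Mult(N;\p)$ has two sources: the slope of $\p$ and the sampling noise. The uniform law $\un=(\frac1n,\dots,\frac1n)$ removes the first, but it spreads the second over every bin. A law that occupies only $m$ consecutive bins pays about $N/m$ for its slope and $\sqrt{Nm}$ for its noise, and the two costs balance at $m\asymp N^{1/3}$. The flattest law therefore need not give the smoothest histogram. We ask which law does, and what the answer means for a test based on $d$.

Bani\'c and Elezovi\'c introduced $d$ as a histogram score in~\cite{tvor} and as the statistic of the \emph{comb test} of uniformity in~\cite{comb}, where chi-square was found empirically to be preferable against smooth departures. They computed the null mean~\cite{p1} and the null variance~\cite{p2}; the latter paper is our starting point. For fixed $n$, their later papers give the folded-normal approximation of the mean under alternatives, consistency against each fixed alternative~\cite[Theorem~6.5, Corollaries~6.12--6.13]{p3}, the corresponding variances~\cite{p4}, and limit laws~\cite{props}. Moments for fixed $N$ and small cell probabilities are in~\cite{sparse}. These asymptotic results concern a prescribed law or sequence of laws. Our question needs estimates over the whole simplex, including its boundary, with $n$ and $N$ growing together. We know of no earlier treatment of it. (A companion paper on power is announced in~\cite{props}; we have not seen it.)

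The answer comes from the theory of capillarity. If $\sqrt{2Np_i}$ is read as a radius, then $\E_{\p}d$ is approximately an anisotropic surface energy of a solid of revolution between two parallel walls, and $N$ is proportional to its volume. The uniform law is a cylinder, and a thin cylinder loses to a drop, as in the Plateau--Rayleigh instability. For ordinary area this problem goes back to Athanassenas~\cite{athanassenas} and Vogel~\cite{vogel}; see also Pedrosa and Ritor\'e~\cite{pedrosa}. Koiso and Palmer~\cite{koiso} treated a class of rotationally symmetric anisotropic energies. The alternative between a cylinder and half of a Wulff shape is the one familiar from those works. Our Wulff shape is also a known body, the Gaussian lift zonoid of Koshevoy and Mosler~\cite{koshevoy}, studied further by Mathis~\cite{mathis}. What is new here is the connection with histograms and the results that follow from it. We prove the one-dimensional variational statement directly, since we need it for rough profiles and for near-minimizers.

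\medskip\noindent\textbf{Main results.} Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\phi\circ\Phi^{-1}$ be the Gaussian isoperimetric function. First, for all $n\ge2$ and $N\ge1$ (Theorem~\ref{thm:min}),
\begin{equation}\label{eq:M}
\begin{gathered}
\min_{\p}\E_{\p}d=M+O\bigl(\min\{n,N^{1/3}\}\bigr),\\
M:=\min\{U,\,c_*N^{2/3}\},\qquad U:=2(n-1)\sqrt{N/(\pi n)}.
\end{gathered}
\end{equation}
The constants are listed in the table below. Suppose that $n,N\to\infty$ and $N/n^3\to\tau$. If $\tau>\tau_*$, the minimizers approach $\un$ in $\ell_1$. If $\tau<\tau_*$, they approach, up to reversal of the bins, the \emph{drop law} (Theorem~\ref{thm:shape})
\[
p^*_i\ \propto\ I\Bigl(\frac12+\frac{i-1}{2wN^{1/3}}\Bigr)^2\quad(i-1<wN^{1/3}),\qquad p_i^*=0\ \text{otherwise}.
\]

Second, fix a level $\alpha\in(0,1)$ and $0<\eps<\eps_*$. If $n\to\infty$ and $N=\tau_*n^3\bigl(1+(t+o(1))/\sqrt n\bigr)$, then (Theorem~\ref{thm:power})
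\begin{equation}\label{eq:power}
\min_{\|\p-\un\|_1\ge\eps}\Prob_{\p}(\text{the comb test rejects})\longrightarrow
\Phi\Bigl(\frac{t/(3\sqrt\pi)-z_\alpha\sigma_\infty}{\sigma_*}\Bigr),
\end{equation}
where $z_\alpha=\Phi^{-1}(1-\alpha)$. The limit is $0$ below this window and $1$ above it. Here $\sigma_\infty^2$ is the large-bin null variance constant of~\cite{p2}, and $\sigma_*^2$ is its counterpart under the drop law. Thus the comb test needs order $n^3$ observations for a task that other tests perform with $N\gg\sqrt n$~\cite{paninski}. A two-sided rejection region does not restore consistency when $0<\tau<\tau_*$ (Corollary~\ref{cor:two}).

Third, for histograms on $\Z^k$ with $k$ fixed, we find the sharp constant in the growth law $N^{(k+1)/(k+2)}$ of the least expected total variation (Theorem~\ref{thm:grid}).

The constants used throughout are the following.
\[
\begin{array}{c|c|l}
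\text{symbol}&\text{value}&\text{role}\\\hline
w&(\pi\sqrt3)^{1/3}\approx1.7589&\text{width of the drop}\\
c_*&3/w=(9\sqrt3/\pi)^{1/3}\approx1.7056&\text{energy of the drop}\\
b_*&w\sqrt{2/\pi}&\text{radius of the drop}\\
\tau_*&64/(243\pi)\approx0.08383&\text{critical value of }N/n^3\\
\ell_*&\tau_*^{-1/3}=3\sqrt3\,w/4&\text{critical length}\\
\eps_*&\approx0.7891,\ \text{see \eqref{eq:eps}}&\text{size of the jump in }\ell_1\\
\sigma_\infty^2&\approx1.0523,\ \text{see \eqref{eq:sigmas}}&\text{variance constant of }\un\\
\sigma_*^2&\approx0.8356,\ \text{see \eqref{eq:sigmas}}&\text{variance constant of }\p^*
\end{array}
\]

\section{Preliminaries: the folded normal mean and a single edge}

The lower bounds must hold for every law, however irregular. We therefore start with estimates for one edge whose errors do not depend on the cell probabilities.

\subsection{The folded normal mean}

Let $Z$ be standard normal, put $\kappa=\sqrt{2/\pi}$, and define
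\[
F(\delta,s):=\E|\delta+sZ|,\qquad \Psi(m):=F(m,1)=m(2\Phi(m)-1)+2\phi(m).
\]
The function $F$ is a norm on $\R^2$ and is even in each variable. Hence it is nondecreasing in $|\delta|$ and in $|s|$. For $s\ge0$ we have $F(\delta,s)\ge\max\{|\delta|,\kappa s\}$ and $F(sm,s)=s\Psi(m)$. Also $\Psi'=2\Phi-1$ and $\Psi''=2\phi$. The substitution $x=\Phi(z)$, under which $I'(x)=-z$, gives
\begin{equation}\label{eq:integrals}
\begin{aligned}
\int_0^1I&=\frac1{2\sqrt\pi},&\qquad \int_0^1I^2&=\frac1{2\pi\sqrt3},\\
\int_0^1\Psi(I')&=\frac2{\sqrt\pi},&\int_0^1I\,\Psi(I')&=\frac{\sqrt3}{2\pi}.
\end{aligned}
\end{equation}
The last two integrals are $\E|Z+Z'|$ and $(2\sqrt\pi)^{-1}\E|Z+Z'/\sqrt2|$, with $Z'$ an independent copy of $Z$.

\subsection{Uniform estimates for one edge}

Consider two cells with expected counts $\lambda_0,\lambda_1$ in a sample of size $N$. Let $D$ be the second count minus the first, and put
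\[
\delta=\lambda_1-\lambda_0,\qquad s=\sqrt{\lambda_0+\lambda_1}.
\]
Then $\E D=\delta$ and $\Var D=s^2-\delta^2/N$.

\begin{lemma}[Gaussian replacement]\label{lem:edge}
We have $\bigl|\E|D|-F(\delta,s)\bigr|\le3$. Moreover $\E|D|\ge c\min\{s,s^2\}$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
For a sum of independent centered variables $Y_j$ with total variance $\sigma^2>0$, the Wasserstein distance $W_1$ to $\sigma Z$ is at most $\sigma^{-2}\sum\E|Y_j|^3$ (Goldstein~\cite{goldstein}). The centered increments of $D$ are bounded by $2$, so $\E|D|$ is within $2$ of $F(\delta,\sqrt{\Var D})$. This is also true if $\Var D=0$. For $\delta\ne0$,
\[
0\le\partial_vF(\delta,\sqrt v)=v^{-1/2}\phi(\delta/\sqrt v)\le1/|\delta|.
\]
Replacing $\Var D$ by $s^2$ therefore costs at most $|\delta|/N\le1$.

For $s\ge8$ the second claim follows from $\E|D|\ge\kappa s-3$. For $0<s<8$, note that $\E D^2\ge s^2$ and that $|D|$ is at most the total of the two counts. That total is binomial with mean $s^2$, so $\E|D|^3\le s^2+3s^4+s^6$. Now use $\E|D|\ge(\E D^2)^2/\E|D|^3$.
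\end{proof}

An error of $3$ per edge is too large when most bins are nearly empty. It can be removed by lowering every radius by a constant.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $A\ge8$, and put $r_j=\sqrt{2\lambda_j}$ and $\tilde r_j=(r_j-A)_+$. Then
\begin{gather}
\frac{\tilde r_0+\tilde r_1}{2}\,\Psi(\tilde r_1-\tilde r_0)+\frac{A-8}{2}\,|\tilde r_1-\tilde r_0|\le\E|D|,\label{eq:trunc1}\\
0\le\lambda_j-\tfrac12\tilde r_j^2\le C_A\E|D|\qquad(j=0,1).\label{eq:trunc2}
\end{gather}
\end{lemma}

\begin{proof}
If $r_0,r_1\le A$, the left side of \eqref{eq:trunc1} is zero. Otherwise put $\bar r=(r_0+r_1)/2$ and $m=r_1-r_0$, so that $\delta=\bar rm$ and $\bar r\le s$. We have $(\tilde r_0+\tilde r_1)/2\le\bar r-A/2$ and $|\tilde r_1-\tilde r_0|\le|m|\le\Psi(m)$. The left side is thus at most
\[
(\bar r-4)\Psi(m)\le F(\delta,s)-4\kappa\le\E|D|,
\]
because $4\kappa>3$. For \eqref{eq:trunc2}, combine $\lambda_j-\tilde r_j^2/2\le\min\{r_j^2/2,Ar_j\}$ and $r_j\le\sqrt2\,s$ with Lemma~\ref{lem:edge}.
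\end{proof}

For upper bounds we use a reverse comparison. If $r\ge0$ is absolutely continuous on $[0,1]$ and $\lambda_j=r(j)^2/2$ for $j=0,1$, then
\begin{equation}\label{eq:reverse}
F(\delta,s)\le\int_0^1r\,\Psi(r')+\int_0^1|r'|.
\end{equation}
Indeed $\delta=\int rr'$ and $s\le\int r+\int|r'|$, so this follows from the triangle inequality for $F$.

\section{Reduction to a surface energy}

\subsection*{Map of the proof}

The argument has four stages.
\begin{enumerate}
\item Every law is assigned a profile whose surface energy bounds $\E_{\p}d$ from below (Proposition~\ref{prop:reduce}).
\item The energy of a profile is bounded in terms of its minimum and maximum. This leaves a problem in two real variables, solved in \S\ref{sec:continuum}.
\item Near-minimizers are shown to converge together with their slopes (Proposition~\ref{prop:stable}). This gives the value and the shape of the smoothest law in \S\ref{sec:synthesis}.
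\item The slopes determine the variance of $d$, and hence the power of the test (\S\ref{sec:power}).
\end{enumerate}

\subsection{The profile of a law}

From now on $h=N^{1/3}$, $\lambda_i=Np_i$ and $r_i=\sqrt{2\lambda_i}$. The symbols $D_i,\delta_i,s_i$ refer to the edge between bins $i$ and $i+1$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\max_i\lambda_i-\min_i\lambda_i\le\sum_i|\delta_i|\le\E_{\p}d.
\end{equation}
For an absolutely continuous function $g\ge0$ on an interval, define its \emph{energy} and \emph{volume} by
\[
\En(g):=\int g\,\Psi(g'),\qquad V(g):=\frac12\int g^2.
\]

\begin{definition}[Density and profile]\label{def:profile}
The \emph{density} $f_{\p}$ equals $hp_i$ on the $i$th cell $[(i-1)/h,i/h)$. The \emph{profile} $g_{\p}$ is the piecewise linear function on $[0,(n-1)/h]$ with $g_{\p}((i-1)/h)=(r_i-8)_+/h$. In norms and limits, functions are extended by zero to $(0,\infty)$.

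Let $g$ be positive and $C^1$ on a bounded interval $[0,\omega)$ and zero afterwards. A sequence of laws with $N\to\infty$ has \emph{limit profile} $g$ if $f_{\p}\to g^2/2$ in $L^1(0,\infty)$ and $g_{\p}'\to g'$ in measure on $(0,\omega)$.
\end{definition}

Note that $\|\p-\mathbf q\|_1=\|f_{\p}-f_{\mathbf q}\|_{L^1}$, and that reversing the bins reflects the profile.

\begin{proposition}[Reduction]\label{prop:reduce}
There is an absolute constant $C$ such that every law $\p$ satisfies
\[
h^2\En(g_{\p})\le\E_{\p}d,\qquad
|1-V(g_{\p})|\le\bigl\|f_{\p}-\tfrac12g_{\p}^2\bigr\|_{L^1}\le\frac1n+\frac{C\E_{\p}d}{N}.
\]
\end{proposition}

\begin{proof}
Sum \eqref{eq:trunc1}, with $A=8$, over the edges to get the first inequality. On the $i$th cell, $i<n$, we have $h^2f_{\p}=\lambda_i$, while $h^2g_{\p}^2/2$ lies between $\tilde r_i^2/2$ and $\tilde r_{i+1}^2/2$. These two numbers differ by at most $|\delta_i|$. By \eqref{eq:trunc2}, the cell contributes $O(\E|D_i|/N)$ to the $L^1$ distance. The last cell contributes $p_n$, which is at most $1/n+\E_{\p}d/N$ by \eqref{eq:jensen}.
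\end{proof}

\subsection{The drop}

Put $g_*(x)=2w\,I(\frac12+\frac{x}{2w})$ on $[0,w]$ and $g_*=0$ afterwards. By \eqref{eq:integrals} and $w^3=\pi\sqrt3$,
\begin{equation}\label{eq:drop}
V(g_*)=1,\quad \En(g_*)=c_*,\quad g_*(0)=b_*,\quad g_*'=-\sqrt{2\log(b_*/g_*)}\ \text{ on }(0,w).
\end{equation}
We also need the compressed drops $g_\beta(x)=\sqrt\beta\,g_*(\beta x)$, $\beta\ge1$, which have volume $1$. For $n\ge wh$, let $\p^\beta$ be the law with $p_i^\beta\propto g_\beta((i-1)/h)^2$. Thus $\p^*=\p^1$.

\begin{lemma}[The drop law]\label{lem:drop}
For $n\ge wh$ we have $\E_{\p^*}d\le c_*h^2+O(h)$. If in addition $N\to\infty$ and $\beta_N\to\beta<\infty$, then $\p^{\beta_N}$ has limit profile $g_\beta$.
\end{lemma}

\begin{proof}
Under $\p^\beta$ we have $r_i=\sqrt\vartheta\,hg_\beta((i-1)/h)$, where $1/\vartheta$ is a left Riemann sum for $V(g_\beta)=1$. Since $g_\beta$ is nonincreasing, $\vartheta\le1$, and $\vartheta=1-O(1/h)$ for bounded $\beta$. The densities therefore converge boundedly, and the slopes converge uniformly on compact subsets of $(0,w/\beta)$. This proves the second claim.

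For the first, replacing $\vartheta$ by $1$ can only increase $F(\delta_i,s_i)$. Summing \eqref{eq:reverse} along $r(x)=hg_*(x/h)$ gives $\sum_iF(\delta_i,s_i)\le c_*h^2+b_*h$. At most $wh+1$ edges have $s_i>0$, and Lemma~\ref{lem:edge} applies to each of them.
\end{proof}

\section{The continuum problem: cylinder or drop}\label{sec:continuum}

On an interval of length $\ell$, the constant profile of volume $V$ has height $R=\sqrt{2V/\ell}$ and energy $\kappa\ell R=2\sqrt{V\ell/\pi}$. A dilate of $g_*$ with volume $V$ has energy $c_*V^{2/3}$. We show that no profile improves on both.

\begin{theorem}[The continuum inequality]\label{thm:slab}
Let $g\ge0$ be Lipschitz on $[0,\ell]$, with volume $V>0$, minimum $a$ and maximum $b$. Then
\begin{equation}\label{eq:J}
\En(g)\ge J(V,\ell):=\min\bigl\{2\sqrt{V\ell/\pi},\ c_*V^{2/3}\bigr\}.
\end{equation}
If $\pi(a+b)\le2\ell$, then $\En(g)\ge c_*V^{2/3}$.
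\end{theorem}

The second assertion will show that the drop remains a local minimizer just above the threshold. The proof of the theorem follows three lemmas.

\subsection{Reduction to two variables}

For $0<\theta\le1$ put $z(\theta)=\sqrt{2\log(1/\theta)}$ and $H(\theta)=\Psi'(z(\theta))$. Set $H(0)=1$ and $H=0$ on $(1,\infty)$. Then $H$ is absolutely continuous, with $H'=-\kappa/z$ on $(0,1)$. The tangent line of $\Psi$ at $z(\theta)$ gives
\begin{equation}\label{eq:tangent}
\Psi(m)=\kappa\theta+H(\theta)|m|+B\bigl(|m|,z(\theta)\bigr),
\end{equation}
where $B(x,z)=\Psi(x)-\Psi(z)-\Psi'(z)(x-z)\ge0$. For $0\le a\le b$ with $b>0$, define
\begin{gather*}
\mu=\frac1{a+b},\qquad \nu=\frac{ab}{a+b},\qquad \theta(y)=\mu y+\frac\nu y,\\
K(a,b)=\int_0^\infty yH(\theta(y))\,dy,\qquad G(a,b)=\kappa(2V\mu+\ell\nu)+K(a,b).
\end{gather*}
For $y>0$ we have $\theta(y)\le1$ exactly when $a\le y\le b$. The function $K$ is continuous and homogeneous of degree $2$, and it is positive when $a<b$. Integration by parts and the substitution $y=e^{-z^2/2}$ give
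\[
K(0,1)=\frac\kappa2\int_0^\infty e^{-3z^2/2}\,dz=\frac1{2\sqrt3}.
\]
Consequently
\begin{equation}\label{eq:G0}
G(0,b)=\frac{2\kappa V}{b}+\frac{b^2}{2\sqrt3}\ge c_*V^{2/3},
\end{equation}
with equality only at $b=b_*V^{1/3}$.

\begin{lemma}[Calibration]\label{lem:calib}
In the setting of Theorem~\ref{thm:slab}, $\En(g)\ge G(a,b)$.
\end{lemma}

\begin{proof}
Where $g>0$, apply \eqref{eq:tangent} with $m=g'$ and $\theta=\theta(g)$, and multiply by $g$:
\[
g\,\Psi(g')\ge\kappa(\mu g^2+\nu)+gH(\theta(g))\,|g'|.
\]
If $g$ vanishes somewhere, then $\nu=0$ and both sides vanish there. Integrate, and use that $g$ passes through every level between $a$ and $b$.
\end{proof}

\subsection{Exclusion of the intermediate shapes}

Critical points of $G$ with $0<a<b$ correspond to the unduloids of the classical problem. We show that each has more energy than the cylinder. Put
\[
Q_j=\int_a^b\frac{y^j\,dy}{z(\theta(y))}\qquad(j=0,2).
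\]

\begin{lemma}[Period integrals]\label{lem:period}
On $0<a<b$ the function $K$ is $C^1$ in the coordinates $(\mu,\nu)$, with $\partial_\mu K=-\kappa Q_2$ and $\partial_\nu K=-\kappa Q_0$. Moreover,
\[
Q_0\le\frac{\pi(a+b)}2,\qquad \frac{Q_2}{Q_0}\ge\frac{a^2+b^2}{2}.
\]
\end{lemma}

\begin{proof}
Put $y=\sqrt{ab}\,e^\xi$ and $b/a=e^{2T}$, so that $\theta=\cosh\xi/\cosh T$ on $[-T,T]$. By symmetry in $\xi$,
\[
Q_0=2\sqrt{ab}\int_0^T\frac{\cosh\xi}{z}\,d\xi,\qquad
Q_2=2(ab)^{3/2}\int_0^T\frac{\cosh3\xi}{z}\,d\xi .
\]
Now put $Y=\sinh T$ and $\sinh\xi=Y\sin\varphi$. Then $z^2=\log\frac{1+Y^2}{1+Y^2\sin^2\varphi}$, and
\[
\Lambda(\varphi):=\frac{Y^2\cos^2\varphi}{z^2}=\int_0^1(1+Y^2)^{x}(1+Y^2\sin^2\varphi)^{1-x}\,dx .
\]
This function increases on $[0,\pi/2]$ and is at most $\cosh^2T$. Since $\cosh3\xi=(1+4\sinh^2\xi)\cosh\xi$,
\begin{align*}
Q_0&=2\sqrt{ab}\int_0^{\pi/2}\sqrt\Lambda\,d\varphi,\\
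Q_2&=2(ab)^{3/2}\int_0^{\pi/2}(1+4Y^2\sin^2\varphi)\sqrt\Lambda\,d\varphi .
\end{align*}
Thus $Q_0\le\pi\sqrt{ab}\cosh T=\pi(a+b)/2$. Chebyshev's inequality for the increasing functions $\sin^2\varphi$ and $\sqrt\Lambda$ gives
\[
Q_2/Q_0\ge ab(1+2Y^2)=ab\cosh2T=(a^2+b^2)/2.
\]

The same formulas show that $Q_0$ and $Q_2$ are continuous. By $H'=-\kappa/z$ and Tonelli's theorem, an increment of $K$ in $\mu$ is the integral of $-\kappa Q_2$, and an increment in $\nu$ is the integral of $-\kappa Q_0$. This proves the differentiation formulas.
\end{proof}

\begin{lemma}[The two-variable problem]\label{lem:two}
Let $R=\sqrt{2V/\ell}$. On the set $0\le a\le R\le b$ we have $G(a,b)\ge J(V,\ell)$. Equality requires either $(a,b)=(R,R)$ and $J=\kappa\ell R$, or $(a,b)=(0,b_*V^{1/3})$ and $J=c_*V^{2/3}$.
\end{lemma}

\begin{proof}
As $b\to\infty$ we have $K(a,b)=b^2K(a/b,1)\to\infty$, uniformly for bounded $a$. So $G$ attains its minimum on the set. If $a=R$ or $b=R$, then $G=\kappa\ell R+K(a,b)$. The side $a=0$ is covered by \eqref{eq:G0}. It remains to exclude an interior minimum.

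At such a point, Lemma~\ref{lem:period} gives $Q_2=2V$ and $Q_0=\ell$. Hence
\[
R^2\ge\frac{a^2+b^2}{2}>\Bigl(\frac{a+b}2\Bigr)^2.
\]
Euler's identity for $K$ reads $2K=-\mu\,\partial_\mu K+\nu\,\partial_\nu K=\kappa(2V\mu-\ell\nu)$. Therefore $G=\kappa\ell(3R^2+ab)/(2(a+b))$. Using $R^2+ab\ge(a+b)^2/2$, we obtain
\[
G-\kappa\ell R=\kappa\ell\,\frac{3R^2+ab-2(a+b)R}{2(a+b)}\ge\frac{\kappa\ell}{a+b}\Bigl(R-\frac{a+b}2\Bigr)^2>0.
\]
Since $G(R,R)=\kappa\ell R$, the point is not a minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slab}]
We have $a\le R\le b$, so \eqref{eq:J} follows from Lemmas~\ref{lem:calib} and~\ref{lem:two}. Suppose that $\pi(a+b)\le2\ell$. Keep $\mu$, and hence $a+b$, fixed, and decrease $\nu$ to zero. In the interior of this segment $\partial_\nu G=\kappa(\ell-Q_0)\ge0$ by Lemma~\ref{lem:period}. Hence $G(a,b)\ge G(0,a+b)\ge c_*V^{2/3}$.
\end{proof}

\subsection{Near-minimizers}

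At volume $1$, the two entries of $J$ agree when $\ell=\ell_*$. Put $J(1,\infty)=c_*$.

\begin{proposition}[Stability]\label{prop:stable}
Let $g_j\ge0$ be Lipschitz on $[0,\ell_j]$, with minimum $a_j$ and maximum $b_j$. Suppose that $\ell_j\to\ell\in(0,\infty]$, $V(g_j)\to1$ and $\En(g_j)\to J(1,\ell)$. Along a subsequence, one of the following holds.
\begin{enumerate}
\item[(a)] $\ell\le\ell_*$, and $a_j,b_j\to\sqrt{2/\ell}$.
\item[(b)] $\ell\ge\ell_*$ and $(a_j,b_j)\to(0,b_*)$. After reflections where necessary, $g_j^2\to g_*^2$ in $L^1(0,\infty)$ and $g_j'\to g_*'$ in measure on $(0,w)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1 (the extreme values).} The numbers $a_j\le\sqrt{2V(g_j)/\ell_j}$ are bounded. By Lemma~\ref{lem:calib}, the $b_j$ are bounded away from $0$ and $\infty$. Pass to a subsequence with $(a_j,b_j)\to(a,b)$. If $\ell<\infty$, then $G(a,b)\le J(1,\ell)$ at volume $1$, and Lemma~\ref{lem:two} leaves the two stated limits. If $\ell=\infty$, then $a=0$. Dropping the term $\kappa\ell_j\nu_j\ge0$ before passing to the limit gives $G(0,b)\le c_*$, so $b=b_*$. From now on assume that $(a_j,b_j)\to(0,b_*)$.

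\emph{Step 2 (the slopes).} Reflect $g_j$ so that a maximum point precedes a minimum point. Put $\psi_j(y)=yH(y/b_j)$. Identity \eqref{eq:tangent}, with $\theta=g_j/b_j$, gives
\begin{align*}
\En(g_j)={}&\frac{2\kappa V(g_j)}{b_j}+\int\psi_j(g_j)(g_j')_-\\
&+\int\psi_j(g_j)(g_j')_++\int_{\{g_j>0\}}g_j\,B\bigl(|g_j'|,z(g_j/b_j)\bigr).
\end{align*}
The second term is at least $\int_{a_j}^{b_j}\psi_j$, which tends to $K(0,b_*)$. Since $\En(g_j)\to c_*=2\kappa/b_*+K(0,b_*)$, the second term tends to $K(0,b_*)$ and the last two tend to zero.

Let $S\subset(0,b_*)$ be a compact interval, and put $\zeta(y)=z(y/b_*)$. The sets $\{g_j\in S\}$ have bounded measure, and $\psi_j$ is bounded away from zero on $S$ for large $j$. Since $\Psi''>0$, we have $B(x,z)\ge c\min\{|x-z|,|x-z|^2\}$ for $z$ in a compact set. With the Cauchy--Schwarz inequality, the vanishing of the last two terms gives
\begin{equation}\label{eq:slope}
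\int_{\{g_j\in S\}}|g_j'+\zeta(g_j)|\longrightarrow0.
\end{equation}

\emph{Step 3 (the level sets).} Let $\chi_j(y)$ be the number of solutions of $g_j(x)=y$. It is at least $1$ on $(a_j,b_j)$. By the area formula and Step~2,
\[
\int\psi_j\chi_j\,dy=\int\psi_j(g_j)|g_j'|\,dx\longrightarrow K(0,b_*).
\]
Hence $\int_S|\chi_j-1|\to0$. Using \eqref{eq:slope}, the area formula again, and \eqref{eq:drop}, we get
\[
|\{g_j\in S\}|=\int_{\{g_j\in S\}}\frac{|g_j'|}{\zeta(g_j)}+o(1)\longrightarrow\int_S\frac{dy}{\zeta(y)}=|\{g_*\in S\}|.
\]
It follows that $\liminf|\{g_j>y\}|\ge|\{g_*>y\}|$ for $0<y<b_*$.

\emph{Step 4 (convergence).} Fix $x\in(0,w)$ and $0<y<y'<g_*(x)$. For large $j$ there is a level $y_j\in(y,y')$ with $\chi_j(y_j)=1$. By our choice of orientation, $\{g_j>y_j\}$ is an interval starting at $0$. Its length is at least $|\{g_j>y'\}|$, which exceeds $x$ for large $j$. Thus $g_j(x)>y$, and we conclude that $\liminf g_j\ge g_*$ on $(0,\infty)$.

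Dominated convergence gives $\int(g_*^2-g_j^2)_+\to0$. Since the volumes converge, $g_j^2\to g_*^2$ in $L^1$. In particular $g_j\to g_*$ in measure. Now \eqref{eq:slope} gives $g_j'\to-\zeta(g_*)=g_*'$ in measure on compact subsets of $(0,w)$, and hence on $(0,w)$.
\end{proof}

\section{Synthesis: the smoothest law}\label{sec:synthesis}

We return to histograms. Recall $M$ and $U$ from \eqref{eq:M}. By Lemma~\ref{lem:edge},
\begin{equation}\label{eq:null}
|\E_{\un}d-U|\le3n,\qquad \E_{\un}d\ge c\min\{\sqrt{Nn},N\}.
\end{equation}

\subsection{The least expectation}

\begin{theorem}[Least expected total variation]\label{thm:min}
For all $n\ge2$ and $N\ge1$, with an absolute implied constant,
\[
\min_{\p}\E_{\p}d=M+O\bigl(\min\{n,N^{1/3}\}\bigr).
\]
\end{theorem}

\begin{proof}
Put $\varrho=\min\{n,h\}$, so that $M\asymp\sqrt{N\varrho}$. If $M=U$, then $n=O(\varrho)$, and the uniform law gives the upper bound. Otherwise $c_*h^2\le2\sqrt{Nn/\pi}$, that is, $n\ge\ell_*h$. Then $n>wh$ and $\varrho=h$, and Lemma~\ref{lem:drop} gives the upper bound.

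Let $\p$ be a minimizer, so that $\E_{\p}d=O(M)$. Proposition~\ref{prop:reduce} gives $V(g_{\p})\ge(1-1/n)(1-\eta)$ with $0\le\eta=O(M/N)$. By Theorem~\ref{thm:slab},
\[
\E_{\p}d\ge(1-\eta)M',\qquad M':=\min\bigl\{U,\ c_*h^2(1-1/n)^{2/3}\bigr\}.
\]
(This is trivial if $\eta\ge1$.) Here $\eta M'=O(M^2/N)=O(\varrho)$. If $M'<M$, then $U\ge c_*h^2/2$, so $h=O(n)$ and $M-M'=O(h^2/n)=O(\varrho)$.
\end{proof}

\subsection{The shape of the minimizers}

\begin{theorem}[Limit shape]\label{thm:shape}
Let $n,N\to\infty$ with $N/n^3\to\tau\in[0,\infty]$, and let $\p$ be any sequence of laws with $\E_{\p}d/M\to1$. Every subsequence has a further subsequence along which one of the following holds.
\begin{enumerate}
\item[(a)] $\tau\ge\tau_*$ and $\|\p-\un\|_1\to0$.
\item[(b)] $\tau\le\tau_*$ and, after reversals where necessary, $\p$ has limit profile $g_*$ and $\|\p-\p^*\|_1\to0$. Moreover $\E_{\p}d\ge c_*N^{2/3}-O(N^{1/3})$.
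\end{enumerate}
\end{theorem}

\begin{proof}
If $\tau=\infty$, then \eqref{eq:jensen} gives $\|\p-\un\|_1\le n\E_{\p}d/N=O(\sqrt{n^3/N})\to0$.

Otherwise put $\ell=\tau^{-1/3}\in(0,\infty]$. Then $(n-1)/h\to\ell$ and $M/h^2\to J(1,\ell)$. By Proposition~\ref{prop:reduce} and Theorem~\ref{thm:slab}, the profiles $g_{\p}$ satisfy the hypotheses of Proposition~\ref{prop:stable}, and $f_{\p}-g_{\p}^2/2\to0$ in $L^1$. The two cases of that proposition, together with Lemma~\ref{lem:drop}, give the convergence statements.

In case (b) we have $V(g_{\p})=1+O(1/h)$. Also
\[
\pi(\min g_{\p}+\max g_{\p})\to\pi b_*=\sqrt{2\pi}\,w<\tfrac{3\sqrt3}{2}\,w=2\ell_*\le2\ell,
\]
because $8\pi<27$. The second assertion of Theorem~\ref{thm:slab} therefore applies for large $N$, and gives the last claim.
\end{proof}

At the threshold the drop occupies the fraction $w/\ell_*=4/(3\sqrt3)$ of the bins. Its highest probability is asymptotically $\ell_*b_*^2/2=9/4$ times the uniform one. Its $\ell_1$ distance from $\un$ tends to
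\begin{equation}\label{eq:eps}
\eps_*:=2\int_0^\infty\Bigl(\frac{g_*^2}2-\frac1{\ell_*}\Bigr)_+
=2\Psi'(\sqrt3\,z_0)-\frac{8}{3\sqrt3}\Psi'(z_0),
\end{equation}
where $z_0=\sqrt{\log(9/4)}$. More generally, if $\tau\le\tau_*$ and $\beta_N\to\beta\in[1,\infty)$, then Lemma~\ref{lem:drop} gives
\begin{equation}\label{eq:far}
\|\p^{\beta_N}-\un\|_1\longrightarrow2\int_0^\infty\Bigl(\frac{g_*^2}2-\frac{\tau^{1/3}}{\beta}\Bigr)_+\ge\eps_*.
\end{equation}

\section{Variance under the drop and the power of the comb test}\label{sec:power}

Moving one observation changes $d$ by at most $4$. The Efron--Stein inequality~\cite{efron} therefore gives
\begin{equation}\label{eq:ES}
\Var_{\p}d\le8N\qquad\text{for every }\p.
\end{equation}
This bound is enough away from the threshold. Inside the window we need the exact variance constant.

\subsection{A central limit theorem for a given profile}

Let $Z_1,Z_2$ be jointly normal and standard, with correlation $-\frac12$, and put
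\[
v(m):=\Var|m+Z_1|+2\Cov(|m+Z_1|,|m+Z_2|).
\]
These are the per-edge and adjacent-pair terms of~\cite{p2} with a common drift $m$; such shifted covariances appear for fixed $n$ in~\cite{p4}. The function $v$ is even, continuous and at most $3$. It is also positive. To see this, let $c_j$ be the orthonormal Hermite coefficients of $|m+Z|$. Then $c_2=\Psi''(m)/\sqrt2$, and Mehler's formula gives
\[
v(m)=\sum_{j\ge1}c_j^2\bigl(1+2(-\tfrac12)^j\bigr)\ge\tfrac32c_2^2=3\phi(m)^2.
\]

\begin{proposition}[Asymptotic normality]\label{prop:clt}
Let $N\to\infty$ with $n\asymp h$. Suppose that $\p$ has limit profile $g$ and that $\E_{\p}d=O(h^2)$. Then $(d-\E_{\p}d)/\sqrt N$ converges in law to a centered normal variable with variance
\[
\sigma^2(g)=\int_0^\omega g^2\,v(g')>0.
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (Poissonization).} Take an infinite sequence of observations and an independent Poisson variable $N'$ with mean $N$. Let $\hat d=\sum|\hat D_i|$ be the statistic of the first $N'$ observations; their counts are independent Poisson variables. Since total variation is a seminorm, $|\hat d-d|$ is at most the total variation of the $k=|N'-N|$ observations added or removed. Given $k$, the mean of the latter is at most
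\[
k\sum_i|p_{i+1}-p_i|+\sum_i\sqrt{k(p_i+p_{i+1})}\le k\E_{\p}d/N+\sqrt{2nk}.
\]
As $\E k\le\sqrt N$, we get $\E|\hat d-d|=O(N^{5/12})=o(\sqrt N)$. It suffices to treat $\hat d$.

\emph{Step 2 (the variance).} Put $T_i=\Var|\hat D_i|+2\Cov(|\hat D_i|,|\hat D_{i+1}|)$, where variables with indices out of range are zero. Let $t_N=T_i/h^2$ on the $i$th cell. Then $\Var\hat d/N=\int t_N$. Since $\Var|\hat D_i|\le s_i^2$,
\begin{equation}\label{eq:major}
|t_N(x)|\le3\bigl[f_{\p}(x)+f_{\p}(x+1/h)+f_{\p}(x+2/h)\bigr].
\end{equation}
The right side converges in $L^1$ to $9g^2/2$.

Every subsequence has a further one along which, almost everywhere, the three densities in \eqref{eq:major} tend to $g(x)^2/2$ and, for $x<\omega$, both $g_{\p}'(x)$ and $g_{\p}'(x+1/h)$ tend to $m=g'(x)$. Let such an $x<\omega$ lie in the $i$th cell. Then $r_i,r_{i+1},r_{i+2}\sim hg(x)\to\infty$, and
\[
\frac{\delta_i}{hg(x)}\to m,\qquad \frac{\delta_{i+1}}{hg(x)}\to m,
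\]
because $\delta_i=\frac12(r_i+r_{i+1})(r_{i+1}-r_i)$. By the central limit theorem for three independent Poisson counts, $(\hat D_i,\hat D_{i+1})/(hg(x))$ tends in law to $(m+Z_1,m+Z_2)$. Its fourth moments are bounded, since $\E(\hat D_i-\delta_i)^4=s_i^2+3s_i^4$. Hence $t_N(x)\to g(x)^2v(m)$. For $x>\omega$ the majorant tends to zero. Dominated convergence, with the $L^1$-convergent majorants \eqref{eq:major}, gives $\Var\hat d/N\to\sigma^2(g)$.

\emph{Step 3 (normality).} For a $1$-dependent sequence of centered variables whose sum has variance $1$, the Kolmogorov distance of the sum from $Z$ is at most an absolute constant times the sum of the third absolute moments (Chen and Shao~\cite{chenshao}). The variables $|\hat D_i|$ are $1$-dependent, with third absolute central moments $O(1+s_i^3)$. By \eqref{eq:jensen}, $s_i=O(h)$. The resulting bound is $O(nh^3/N^{3/2})=O(N^{-1/6})$.
\end{proof}

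If $n/h\to\ell\in(0,\infty)$, the uniform law has the limit profile $\sqrt{2/\ell}$ on $[0,\ell)$. Its variance constant is $\sigma_\infty^2=2v(0)$, in agreement with~\cite[Corollary~3.5]{p2}. Put $\sigma_*^2=\sigma^2(g_*)$.

\begin{lemma}[The two variance constants]
We have
\begin{equation}\label{eq:sigmas}
\begin{aligned}
\sigma_\infty^2&=\frac83+\frac4\pi\bigl(\sqrt3-3\bigr),\\
\sigma_*^2&=\frac83+\frac4\pi\Bigl(\sqrt7-\sqrt{15}+\frac13\arcsin\frac18-\arcsin\frac14\Bigr).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By Nabeya's formula~\cite{nabeya}, the mean absolute product of two standard normal variables with correlation $\rho$ is
\[
\mathcal A(\rho)=\tfrac2\pi\bigl(\sqrt{1-\rho^2}+\rho\arcsin\rho\bigr).
\]
With $Z_3$ standard normal and independent of $Z_1$,
\[
v(m)=1+m^2+2\E|m+Z_1||m+Z_2|-3\E|m+Z_1||m+Z_3|.
\]
At $m=0$ this gives the first value. In the variable $z=-g_*'(x)$, the probability measure $\frac12g_*^2\,dx$ is $4w^3\phi(z)^3\,dz$ on $(0,\infty)$, which is the law of $|Z|/\sqrt3$. Since $v$ is even, $\sigma_*^2=2\E v(Z/\sqrt3)$. Take $m=Z/\sqrt3$ independent of the $Z_j$. The variables $m+Z_j$ are then centered normal with variance $\frac43$, and the two relevant correlations are $-\frac18$ and $\frac14$. Hence
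\[
\sigma_*^2=\tfrac83\bigl[1+2\mathcal A(-\tfrac18)-3\mathcal A(\tfrac14)\bigr],
\]
which is the second value.
\end{proof}

\subsection{The threshold and its window}

The comb test of level $\alpha$ rejects when $d>q$, where $q$ is the least integer with $\Prob_{\un}(d>q)\le\alpha$. Call $\p$ \emph{separated} if $\|\p-\un\|_1\ge\eps$, and let $\Pi$ be the minimum of $\Prob_{\p}(d>q)$ over separated laws.

\begin{theorem}[Worst-case power]\label{thm:power}
Fix $\alpha\in(0,1)$ and $0<\eps<\eps_*$. Let $n,N\to\infty$ with
\[
t_n:=\sqrt n\,\Bigl(\frac{N}{\tau_*n^3}-1\Bigr)\longrightarrow t\in[-\infty,\infty].
\]
Then $\Pi$ converges to the right side of \eqref{eq:power}, read as $0$ for $t=-\infty$ and as $1$ for $t=\infty$.
\end{theorem}

\begin{proof}
It suffices to find, in every subsequence, a further one with the stated limit. We may thus assume that $N/n^3\to\tau\in[0,\infty]$. Put
\[
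\Delta(\p)=(\E_{\p}d-\E_{\un}d)/\sqrt N.
\]
By \eqref{eq:ES} and Chebyshev's inequality, $q=\E_{\un}d+O(\sqrt N)$. For the same reason, the power against $\p$ tends to $1$ if $\Delta(\p)\to\infty$, and to $0$ if $\Delta(\p)\to-\infty$.

\emph{Step 1 ($\tau<\tau_*$).} Here $t=-\infty$. By \eqref{eq:far}, $\p^*$ is eventually separated. We have $\liminf\E_{\un}d/h^2>c_*$, by the first bound in \eqref{eq:null} if $\tau>0$ and by the second if $\tau=0$. Lemma~\ref{lem:drop} gives $\Delta(\p^*)\to-\infty$, so $\Pi\to0$.

\emph{Step 2 ($\tau>\tau_*$).} Here $t=\infty$, $\E_{\un}d\sim M$ and $M/\sqrt N\to\infty$. By Theorems~\ref{thm:min} and~\ref{thm:shape}, every separated sequence has $\liminf\E_{\p}d/M>1$. Hence $\Delta(\p)\to\infty$ along it, and $\Pi\to1$.

\emph{Step 3 ($\tau=\tau_*$, upper bound).} Proposition~\ref{prop:clt} for the uniform law gives
\[
q=\E_{\un}d+(z_\alpha\sigma_\infty+o(1))\sqrt N.
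\]
Errors of order $n\asymp h$ are $o(\sqrt N)$, so \eqref{eq:null} gives
\begin{equation}\label{eq:gap}
\frac{c_*N^{2/3}-\E_{\un}d}{\sqrt N}
=2\sqrt{\frac n\pi}\Bigl[\Bigl(1+\frac{t_n}{\sqrt n}\Bigr)^{1/6}-1\Bigr]+o(1)\longrightarrow\frac{t}{3\sqrt\pi}.
\end{equation}
The law $\p^*$ is eventually separated. By Lemma~\ref{lem:drop}, it has limit profile $g_*$, and $\limsup\Delta(\p^*)\le t/(3\sqrt\pi)$. Proposition~\ref{prop:clt} shows that $\limsup\Pi$ is at most the stated limit.

\emph{Step 4 ($\tau=\tau_*$, lower bound).} Let $\p$ attain $\Pi$. Pass to a subsequence along which $\E_{\p}d/M$ converges in $[1,\infty]$. If the limit exceeds $1$, the power tends to $1$ as in Step~2. If it equals $1$, separation excludes case (a) of Theorem~\ref{thm:shape}, so case (b) holds along a further subsequence. Reversal does not change the law of $d$. Thus $(d-\E_{\p}d)/\sqrt N$ is asymptotically normal with variance $\sigma_*^2$. The last claim of case (b) and \eqref{eq:gap} give $\liminf\Delta(\p)\ge t/(3\sqrt\pi)$. Hence $\liminf\Pi$ is at least the stated limit.
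\end{proof}

\begin{remark}[Larger separations]
The bound $\eps_*$ cannot be raised. If $\eps_*<\eps<2$ and $\tau=\tau_*$, separation excludes both cases of Theorem~\ref{thm:shape}, so $\Pi\to1$. The order $n^3$ nevertheless persists for every fixed $\eps\in(0,2)$. Step~2 is unchanged. Counting the empty bins gives $\|\p^*-\un\|_1\ge2(1-w\tau^{1/3})-o(1)$, so Step~1 applies whenever $\tau<\min\{\tau_*,(1-\eps/2)^3/w^3\}$.
\end{remark}

\subsection{Two-sided tests}

Below the threshold, the drop could be detected by also rejecting small values of $d$. A suitably compressed drop defeats this remedy.

\begin{corollary}[Acceptance intervals]\label{cor:two}
Fix $\alpha\in(0,1)$ and $0<\eps<\eps_*$, and let $n\to\infty$ with $N/n^3\to\tau\in(0,\tau_*)$. Consider any sequence of level-$\alpha$ tests that accept exactly when $d$ lies in an interval. Its least power over separated laws has upper limit less than $1$.
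\end{corollary}

\begin{proof}
The mean $\E_{\p^\beta}d$ is continuous in $\beta$. At $\beta=1$ it is eventually smaller than $\E_{\un}d=O(h^2)$. For fixed $\beta$, \eqref{eq:jensen} bounds it below by $\lambda_1-\lambda_n\sim\beta b_*^2h^2/2$. Hence there is a bounded sequence $\beta_N$ with $\E_{\p^{\beta_N}}d=\E_{\un}d$ for large $N$.

Start from a subsequence realizing the upper limit, and refine it so that $\beta_N$ converges. By \eqref{eq:far}, the laws $\p^{\beta_N}$ are eventually separated. By Proposition~\ref{prop:clt}, $(d-\E_{\un}d)/\sqrt N$ has a nondegenerate normal limit under both $\un$ and $\p^{\beta_N}$. Refine again so that the endpoints of the acceptance interval, on this scale, converge in $[-\infty,\infty]$. Their limits are distinct, since the interval has null probability at least $1-\alpha$. Its probability under $\p^{\beta_N}$ therefore has a positive limit.
\end{proof}

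\section{Histograms in several dimensions}

For a sample of size $N$ from a law $\p$ on $\Z^k$, with counts $X_x$, put
\[
d^{(k)}=\sum_{x\in\Z^k}\sum_{j=1}^k|X_{x+e_j}-X_x|.
\]
If the $N$ points could be placed by hand, the least total variation would have order $N^{(k-1)/k}$. Sampling replaces $k$ by $k+2$ in this exponent. By \eqref{eq:integrals},
\[
V_k:=\frac12\int_{[0,1]^k}\Bigl(\sum_{j=1}^kI(x_j)\Bigr)^2dx=\frac{k}{4\pi\sqrt3}+\frac{k(k-1)}{8\pi}.
\]

\begin{theorem}[Isoperimetry for sampled histograms]\label{thm:grid}
For fixed $k\ge1$, as $N\to\infty$,
\[
\inf_{\p}\E_{\p}d^{(k)}=2(k+2)\,V_k^{\frac1{k+2}}N^{\frac{k+1}{k+2}}+O\bigl(N^{\frac{k}{k+2}}\bigr).
\]
This value is attained, within the stated error, by $p_x\propto\bigl(\sum_jI(x_j/L)\bigr)^2$ on $\{0,\dots,L\}^k$, where $L=\lceil(N/V_k)^{1/(k+2)}\rceil$.
\end{theorem}

\begin{proof}
\emph{Step 1 (a continuum inequality).} We use Wulff's inequality~\cite{taylor,fonseca}: if a norm on $\R^m$ is the support function of a convex body $W$, then every bounded set $\Omega$ of finite perimeter, with outer unit normal $\mathbf n$, satisfies
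\[
\int_{\partial^*\Omega}\|\mathbf n\|\ge m\,|W|^{1/m}|\Omega|^{1-1/m}.
\]
Take $m=k+2$ and
\[
W=\Bigl\{(x,y)\in[-1,1]^k\times\R^2:\ |y|\le2\sum_jI\Bigl(\frac{1+x_j}2\Bigr)\Bigr\}.
\]
This body is convex because $I$ is concave, and $|W|=2^{k+2}\cdot2\pi V_k$. The tangent lines of $\Psi$ give
\[
F(\xi,s)=\sup_z\bigl[\xi(2\Phi(z)-1)+2s\phi(z)\bigr]\qquad(s\ge0).
\]
The support function of $W$ is therefore $\|(\xi,\eta)\|=\sum_jF(\xi_j,|\eta|)$.

Let $g\ge0$ be Lipschitz with compact support in $\R^k$, and let $\Omega=\{|y|<g(x)\}$. Its volume is $\pi\int g^2$. Outside the set $\{y=0\}$, which has codimension $2$, its normal is proportional to $(-\nabla g,y/|y|)$. Its perimeter in the given norm is thus $2\pi\int g\sum_j\Psi(\partial_jg)$. Now let $f\ge0$ be Lipschitz with compact support. Apply Wulff's inequality with $g=(\sqrt{2f}-\gamma)_+$ and let $\gamma\downarrow0$. This gives
\begin{equation}\label{eq:wulff}
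\int_{\R^k}\sum_jF\bigl(\partial_jf,\sqrt{2f}\bigr)\ge2(k+2)V_k^{\frac1{k+2}}\Bigl(\int f\Bigr)^{\frac{k+1}{k+2}}.
\end{equation}

\emph{Step 2 (the lower bound).} Put $A=8+k2^k$ and $\tilde r_x=(\sqrt{2Np_x}-A)_+$; this function has finite support. Let $f$ be the multilinear interpolation of $\tilde r_x^2/2$. For an edge $e$, let $\bar r_e$ be the average of $\tilde r$ at its ends and $m_e$ the increment of $\tilde r$ along it.

On a unit cube $Q$, the derivative $\partial_jf$ is a convex combination of the numbers $\bar r_em_e$ over the edges of $Q$ in direction $j$. Each weight has integral $2^{1-k}$ over $Q$. For each such edge, $\sqrt{2f}\le\bar r_e+\sum_{e'\subset Q}|m_{e'}|$ on $Q$. Since $F$ is a norm,
\[
\int_Q\sum_jF\bigl(\partial_jf,\sqrt{2f}\bigr)\le\sum_{e\subset Q}\bigl[2^{1-k}\bar r_e\Psi(m_e)+k|m_e|\bigr].
\]
Each edge lies in $2^{k-1}$ cubes. By \eqref{eq:trunc1}, the left side of \eqref{eq:wulff} is therefore at most $\E_{\p}d^{(k)}$. By \eqref{eq:trunc2},
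\[
\int f=\sum_x\tilde r_x^2/2\ge N-C_A\E_{\p}d^{(k)}.
\]
We may assume that $\E_{\p}d^{(k)}$ does not exceed the main term of the theorem. Then $\int f\ge N(1-O(N^{-1/(k+2)}))$, and \eqref{eq:wulff} gives the lower bound.

\emph{Step 3 (the upper bound).} For the stated law, $Np_x=\vartheta r(x)^2/2$ with $r(x)=L\sum_jI(x_j/L)$. Here $\vartheta=1+O(1/L)$, because Riemann sums for $I$ and $I^2$ have error $O(1/L)$.

Fix a lattice line in direction $j$ that meets the cube, and put $y=\sum_{i\ne j}I(x_i/L)$. The two edges leaving the cube contribute exactly $\vartheta L^2y^2$ in total. Apply Lemma~\ref{lem:edge} and \eqref{eq:reverse} to the $L$ edges inside. By \eqref{eq:integrals}, the line contributes at most
\[
L^2\Bigl(y^2+\frac{2y}{\sqrt\pi}+\frac{\sqrt3}{2\pi}\Bigr)+O(L).
\]
Summing over lines and directions, with $V_0=0$, gives
\begin{align*}
\E_{\p}d^{(k)}&\le kL^{k+1}\Bigl(2V_{k-1}+\frac{k-1}{\pi}+\frac{\sqrt3}{2\pi}\Bigr)+O(L^k)\\
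&=2(k+2)V_kL^{k+1}+O(L^k).
\end{align*}
Substituting the value of $L$ completes the proof.
\end{proof}

\section*{Conclusion}

To leading order, minimizing the expected discrete total variation is an isoperimetric problem in which the sampling noise supplies two extra dimensions. On a row of $n$ bins, as $n,N\to\infty$, the solution changes discontinuously from a drop to the uniform law at $N\sim64n^3/(243\pi)$. For separations below $\eps_*$, this is also the point at which the comb test becomes uniformly consistent. The null variance of~\cite{p2} and the variance under the drop together determine its worst-case power in the transition window.

This is a statement about the least favorable alternative. It is compatible with the good power of the test against alternating departures, for which it was designed. The corresponding transition on a finite grid of dimension $k\ge2$ is not determined here.

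\end{document}
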